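# SHARP CONSISTENCY THRESHOLDS IN THE APPROXIMATE MAXIMUM PRINCIPLE FOR TYPICAL SYSTEMS WITH FINITE CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximate Maximum Principle (AMP) for Euler approximations of nonconvex control problems is known when the discrete optimal controls are proper and the tolerances $\delta_i$ in the equality constraints are large compared with the step $h$. We find the tolerances that are really needed for typical systems with a finite control set, smooth data and independent constraint gradients. Here "typical" means with probability one under an arbitrarily small time-dependent perturbation of any prescribed finite smoothness. Put $L=\sum\log(1/\delta_i)$. If $hL\to0$, the maximum condition holds in the mean. If $hL\to\alpha>0$, limits of optimal controls have entropy at least $\alpha$ and obey either Pontryagin's condition or a Gibbs law; under a normality assumption they solve an entropy-constrained relaxed problem. The main theorem concerns problems with a unique regular bang-bang solution having more switchings than active constraints. For these, given $hL\to0$, the AMP holds at every mesh point if and only if $hL\log(1/h)\to0$. Properness is not assumed.

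**Key words.** optimal control, discrete approximations, approximate maximum principle, consistency condition, relaxed controls, entropy

**AMS subject classification.** 49K15, 49M25, 93C55, 60C05.

## 1 Introduction and Preliminaries

We ask how accurately equality constraints may be enforced in a discretized nonconvex control problem before the Pontryagin Maximum Principle (PMP) ceases to describe its solutions. The underlying problem is

$$(P)\quad\begin{cases}\text{minimize }\varphi_0(x(1))\text{ subject to}\\ \dot x=f(t,x,u),\quad u(t)\in U,\quad t\in[0,1],\quad x(0)=x_0\in\mathbb R^n,\\ \varphi_i(x(1))\le0,\quad i=1,\dots,m,\\ \varphi_i(x(1))=0,\quad i=m+1,\dots,m+r,\end{cases}$$

where $r\ge1$. With $h=1/N$ and $t_k=kh$, its Euler approximations are

$$(P_N)\quad\begin{cases}\text{minimize }\varphi_0(x_N)\text{ subject to}\\ x_{k+1}=x_k+hf(t_k,x_k,u_k),\quad u_k\in U,\quad k=0,\dots,N-1,\\ \varphi_i(x_N)\le\gamma_{iN},\quad i=1,\dots,m,\\ |\varphi_i(x_N)|\le\delta_{iN},\quad i=m+1,\dots,m+r.\end{cases}$$

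The sequences $\gamma_{iN}\to0$ and $\delta_{iN}\to0$, with $0<\delta_{iN}\le1$, are fixed in advance. The optimal value of $(P_N)$ is denoted by $V_N$.

Let $H(t,x,p,v)=\langle p,f(t,x,v)\rangle$. A discrete control and a unit vector $(\lambda_0,\dots,\lambda_{m+r})$ with $\lambda_0,\dots,\lambda_m\ge0$ determine the adjoint trajectory

$$p_N=-\sum_i\lambda_i\nabla\varphi_i(x_N),\qquad p_k=p_{k+1}+hf_x(t_k,x_k,u_k)^*p_{k+1}$$

and the errors

$$\varepsilon_k=\max_{v\in U}H(t_k,x_k,p_{k+1},v)-H(t_k,x_k,p_{k+1},u_k).$$

A sequence of discrete controls *satisfies the AMP* if such multipliers can be chosen for each $N$ so that

$$\max_k\varepsilon_k\to0,\qquad\lambda_{iN}(\varphi_i(x_N)-\gamma_{iN})=O(h),\quad i=1,\dots,m.$$

It satisfies the *mean AMP* if they can be chosen so that $h\sum_k\varepsilon_k$ and the products $\lambda_{iN}(\varphi_i(x_N)-\gamma_{iN})$ tend to zero.

For free endpoints the AMP is due to Gabasov and Kirillova [5]. Mordukhovich [11] proved it for $(P_N)$ under two hypotheses. One is the *consistency condition* $h/\delta_{iN}\to0$. The other is *properness* of the optimal controls, which for finite $U$ says that they are constant on runs of mesh points whose lengths tend to infinity. Examples show that neither can simply be deleted; see [11], [12, Section 6.4] and the paper of Mordukhovich and Shvartsman [13], which is our starting point. Nonsmooth versions are given in [13, 14].

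The consistency condition matches the $O(h)$ accuracy with which relaxed trajectories can be rounded [16, 17]. For convex control sets, convergence with exact constraints is established in [4]. For finite control sets we know of no maximum principle that covers tolerances below the mesh size, although these arise whenever constraints are imposed to machine precision.

We show that for typical systems the relevant quantity is

$$L=L_N:=\sum_{i=m+1}^{m+r}\log\frac1{\delta_{iN}},$$

and that there are two thresholds.

- If $hL\to0$, the mean AMP holds. If $hL\to\alpha>0$, the discretization imposes a new constraint on the limit: its entropy must be at least $\alpha$. The multiplier of this constraint acts as a temperature. When it is positive, the maximum condition becomes a Gibbs law (Theorem 4.2).
- Suppose that $(P)$ has a unique regular bang-bang solution with more switchings than active constraints, and that $hL\to0$. Then the AMP holds **if and only if $hL\log N\to0$** (Theorem 5.2). No assumption is made on the discrete optimal controls.

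Our standing assumptions concern a given system $f^0$.

**(H1)** $U$ is finite, with $q\ge2$ elements. The maps $f^0(\cdot,\cdot,v)$ and $\varphi_i$ are $C^3$, and $|f^0(t,x,v)|\le C(1+|x|)$.

**(H2)** For every $I\subset\{1,\dots,m+r\}$ containing the equality indices, the gradients $\nabla\varphi_i$, $i\in I$, are linearly independent wherever all these functions vanish.

Fix an integer $\kappa\ge4$ and $a\in(0,1]$. Fix a $C^\infty$ function $0\le\psi\le1$ with compact support in $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$. We take

$$f(t,x,v)=f^0(t,x,v)+b(t,v),\qquad b(t,v)=\sum_{l\ge0}a_l\sum_{j=0}^{2^l}\psi(2^lt-j)\,\xi_{l,j,v},\qquad a_l=a2^{-\kappa l}.\tag{1.1}$$

The vectors $\xi_{l,j,v}\in\mathbb R^n$ are independent, with a common $C^\infty$ density supported in the unit ball. Thus $\|b\|_{C^{\kappa-1}}=O(a)$, where $a$ may be arbitrarily small and $\kappa$ arbitrarily large. The perturbation is drawn once and serves for all $N$. Our results hold almost surely for every $f^0$, in the spirit of prevalence [7]. They make no assertion about an individual system or about the subclass of autonomous systems.

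Let $\mathcal M$ be the weak\* compact space of *relaxed controls*, that is, of measurable maps $t\mapsto\mu_t$ into the probability vectors on $U$; see [18]. They act by $\dot x=\sum_v\mu_t(v)f(t,x,v)$. Discrete controls are identified with step functions in $\mathcal M$. The *entropy*

$$S(\mu)=-\int_0^1\sum_v\mu_t(v)\log\mu_t(v)\,dt$$

is concave and $L^1$-continuous, hence weak\* upper semicontinuous. It vanishes exactly on ordinary controls. Let $(R_\alpha)$ be problem $(P)$ over $\mathcal M$ with the extra constraint $S(\mu)\ge\alpha$. An *extremal* is a relaxed control satisfying the endpoint constraints and the PMP.

Several ideas used below have precedents. Exponential accuracy and entropy thresholds are known for subset sums of independent random numbers [1, 2, 10]. Repairing a solution by inexpensive changes is a standard device for random integer programs; see [3]. Counting bounds on the precision of control appear in [9], and Gibbs laws arise when entropy is deliberately added to the cost [8]. Our comparison of two scales in mean square is in the spirit of Peres and Schlag [15]. Unlike a random subset sum, the endpoint here is a nonlinear function of the control, and the increments are samples of one smooth function.

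Section 2 contains two examples. Section 3 develops the probabilistic tools. Section 4 treats the entropy threshold, and Section 5 proves the main theorem. Constants $C,c>0$ are independent of $N$ and of the controls, and $N$ is always assumed large.

## 2 Counterexamples

The first example, modeled on the one in [12, Section 6.4], shows that an exceptional set of systems cannot be avoided.

**Example 2.1 (failure at a polynomial tolerance).** *There is an unperturbed linear problem satisfying* (H1) *and* (H2) *for which the mean AMP fails with $\delta_N=h^2/3$.*

**Proof.** Minimize $x^1(1)$ subject to $\dot x=u\in\{-1,0,1\}^2$, $x(0)=0$ and $x^1(1)-\sqrt2x^2(1)=0$. For integers $|k_1|,|k_2|\le N$, not both zero,

$$|k_1-\sqrt2k_2|\ge(|k_1|+\sqrt2|k_2|)^{-1}>h/3.$$

Hence the only feasible endpoint is $0$, and $u\equiv0$ is optimal. Its errors are $\varepsilon_k=|\lambda_0+\lambda_1|+\sqrt2|\lambda_1|\ge c$. □

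By Theorem 4.2, almost every perturbation (1.1) removes this failure. The failures in the next example survive perturbation. Its proof uses the results of Sections 4 and 5.

**Example 2.2 (four regimes).** *Let $U=\{0,1\}$, $x_0=0$, $f^0=(u\cos2\pi t,\,u)$ and $\varphi_0=x^1$, with the single constraint $x^2(1)=\frac12$ and tolerance $e^{-L}$. Let $a$ be small, and let $\alpha_*=\log2+O(a)$ be the largest entropy of a feasible relaxed control. Then almost surely:*

1. *if $L=o(N/\log N)$, the AMP holds;*
2. *if $L=N/\log N$, the mean AMP holds and the AMP fails;*
3. *if $L=\alpha N$ with $0<\alpha<\alpha_*$, then $(P_N)$ is feasible and the mean AMP fails;*
4. *if $L=\alpha N$ with $\alpha>\alpha_*$, then $(P_N)$ is infeasible for large $N$.*

**Proof.** Write $f(t,x,1)-f(t,x,0)=(c_0(t),c_1(t))$. This function is $C^1$-close to $(\cos2\pi t,1)$. An extremal equals $1$ where $\lambda_0c_0+\lambda_1c_1<0$ and $0$ where this expression is positive. Feasibility excludes $\lambda_0=0$, and for $\lambda_0=1$ it determines a unique $\lambda_1=O(a)$. So there is just one extremal, with two simple switchings near $\frac14$ and $\frac34$. Theorems 4.2 and 5.2 give the first two assertions, and Proposition 4.1(a) gives the fourth.

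Let $0<\alpha<\alpha_*$, and consider a multiplier $(\lambda,\theta)$ of a feasible control of $(R_\alpha)$, as defined in Section 4. We have $\theta>0$, since no extremal has positive entropy. We also have $\lambda_0>0$, since otherwise the control would maximize $S$ subject to the endpoint constraint, giving $\alpha=\alpha_*$. Theorem 4.2 now yields the third assertion. It also shows that every limit of optimal controls has the Fermi–Dirac form

$$\mu_t(1)=\big(1+e^{(c_0(t)+\lambda_1c_1(t))/\theta}\big)^{-1}.\qquad\square$$

## 3 Endpoint Densities and a Hitting Lemma

Write $X_N(u)$ and $X(\mu)$ for the discrete and relaxed endpoints. Let $\Phi_k=\partial x_N/\partial x_k$ and $\Phi(t)=\partial x(1)/\partial x(t)$ be the transition matrices. We use the following standard consequences of Gronwall's inequality, all uniform in $\xi$.

The trajectories stay in a fixed ball, the matrices $\Phi_k^{\pm1}$ are bounded, and $\Phi_{k+1}-\Phi_k=O(h)$. Replacing one entry $u_k$ by $v$ changes all $x_i$ and $\Phi_i$ by $O(h)$, and changes $X_N(u)$ by

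$$h\Phi_{k+1}\big[f(t_k,x_k,v)-f(t_k,x_k,u_k)\big]+O(h^2).\tag{3.1}$$

The weak\* topology is generated by the metric $\operatorname{dist}(\mu,\mu')=\max_t|\int_0^t(\mu-\mu')|$. Integration by parts shows that $x(\cdot)$ and $\Phi(\cdot)$ are Lipschitz functions of $\mu$ in this metric. For a discrete control they differ from $x_k$ and $\Phi_k$ by $O(h)$.

Fix a set $I$ as in (H2), and put $g=(\varphi_i)_{i\in I}$ and $d=|I|$. An index $\iota=(l,j,v)$ has *level* $l$ and *bump* $\psi(2^lt-j)$. Its *weight* in a control $u$ is

$$w_\iota(u)=a_lh\sum_{k:\,u_k=v}\psi(2^lt_k-j).$$

If the weight is zero, $X_N(u)$ does not depend on $\xi_\iota$.

**Lemma 3.1 (conditional density).** *There are nonrandom $l_0,\epsilon_0,C>0$ with the following property. Let $\iota$ have level $l\ge l_0$ and weight $w=w_\iota(u)>0$. Conditionally on all variables except $\xi_\iota$, the law of $g(X_N(u))$ has a $C^2$ density in the ball $|y|<\epsilon_0$. Its derivatives of order $i=0,1,2$ are bounded by $Cw^{-d-i}$.*

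**Proof.** The variable $\xi=\xi_\iota$ enters step $k$ as an additive term $c_k\xi$, where $c_k\ge0$ and $\sum c_k=w\le2^{-l}$. Differentiating the recursion shows that the $\xi$-derivatives of $x_k$ of orders $1,2,3$ are $O(w)$ for $|\xi|\le2$. Put $\Theta(\xi)=w^{-1}(X_N(u;\xi)-X_N(u;0))$. Then

$$\Theta'=\sum_k(c_k/w)\Phi_{k+1}.$$

The times with $c_k>0$ lie in an interval of length $2^{1-l}$, and varying $\xi$ changes each $\Phi_k$ by $O(w)$. So $\Theta'$ is within $O(2^{-l})$ of one matrix with bounded inverse. For $l\ge l_0$, the map $\Theta$ is therefore a diffeomorphism onto its image, with uniform $C^3$ bounds on it and on its inverse.

Hence $X_N(u)$ has a $C^2$ density supported in a ball of radius $Cw$, with derivatives $O(w^{-n-i})$. By (H2), the zeros of $g$ in the ball containing the trajectories are covered by finitely many $C^3$ charts in which $g$ gives the first $d$ coordinates. Use a partition of unity and integrate out the other coordinates, which range over a set of measure $O(w^{n-d})$. □

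The *fine level* $l_N$ is the least $l$ with $2^l\ge2N$. A bump of this level is positive at no more than one mesh point, and at each mesh point some such bump equals $1$. Thus every control has a fine index of weight $w_N:=ha_{l_N}\ge cN^{-\kappa-1}$. Lemma 3.1, applied to the equality constraints, gives

$$\mathbb P\big(|\varphi_i(X_N(u))|\le\delta_{iN}\text{ for all }i>m\ \big|\ \text{variables of levels}\ne l_N\big)\le N^Ce^{-L}.\tag{3.2}$$

Setting the fine variables to zero moves every endpoint by at most $Ca_{l_N}\le h^2$.

The next lemma is a converse to (3.2). Let $B'\subset\mathbb R^d$ be the box centered at $0$ with half-sides $\min(\delta_{iN},h^2)$ for equality indices and $h^2$ for the others. Let $\mathcal K$ be a nonrandom set of indices of levels at least $l_0$ that contains the whole fine level. Call $u,u'$ *$w$-separated* if there are $\iota,\iota'\in\mathcal K$ with

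$$w_\iota(u)\ge w,\quad w_\iota(u')=0,\qquad w_{\iota'}(u')\ge w,\quad w_{\iota'}(u)=0.$$

Any two distinct controls are $w_N$-separated.

**Lemma 3.2 (hitting a small box).** *Let $\nu$ be a measure of mass at most $1$ on $U^N$, and let $|y(u)|\le\epsilon_0/2$. Suppose that $\nu$ and $y(\cdot)$ depend only on the variables outside $\mathcal K$. Let $w,\varpi,\chi>0$ and $h^2\le\rho=o(1)$ be nonrandom. Assume that*

$$(\nu\otimes\nu)\{\text{pairs that are not }w\text{-separated}\}\le\varpi,\qquad\max_u\nu(u)\le\varpi e^{-L}.$$

*Put $C_0=2d(\kappa+2)$. Outside an event of probability at most*

$$C\chi^{-2}\big(\rho^4w^{-2d-4}+\varpi N^{C_0}\big),$$

*the inequality*

$$\nu\{u:\ |g(X_N(u))-y(u)|_\infty\le\rho\}\ge\chi\rho^d\tag{3.3}$$

*implies that $g(X_N(u))\in y(u)+B'$ for some $u\in\operatorname{supp}\nu$.*

**Proof.** Condition on the variables outside $\mathcal K$. Let $k_1$ and $k_2$ be the uniform probability densities on $B'$ and $[-\rho,\rho]^d$. Put

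$$Z_u=(k_1-k_2)\big(g(X_N(u))-y(u)\big),\qquad Z=\sum_u\nu(u)Z_u.$$

The kernel $k_1-k_2$ annihilates affine functions. If $w_\iota(u)\ge w$, Lemma 3.1 and Taylor's formula give, for the expectation over $\xi_\iota$ alone,

$$|\mathbb E_\iota Z_u|\le C\rho^2w^{-d-2},\qquad\mathbb E_\iota|Z_u|\le Cw^{-d}.$$

For a separated pair, $Z_u$ and $Z_{u'}$ are independent given all variables except $\xi_\iota,\xi_{\iota'}$. Hence $|\mathbb EZ_uZ_{u'}|$ is at most $C\rho^4w^{-2d-4}$ for $w$-separated pairs, and at most $Cw_N^{-2d}$ for all distinct pairs. Since $|Z_u|\le Ce^LN^{2d}$, we also have $\mathbb EZ_u^2\le Ce^LN^{2d}w_N^{-d}$. Summation gives

$$\mathbb EZ^2\le C(\rho^4w^{-2d-4}+\varpi N^{C_0}).$$

If (3.3) holds and no box is hit, then $|Z|\ge2^{-d}\chi$. Chebyshev's inequality completes the proof. □

## 4 Mean AMP and the Gibbs Law

In this section $g$ consists of the equality constraints only, so $d=r$. Call $u\in U^N$ *accurate* if $|\varphi_i(X_N(u))|\le\delta_{iN}$ for all $i>m$. A *covering family* is an affine map $z\mapsto\mu^z$ from the closed unit ball of $\mathbb R^r$ into $\mathcal M$ such that

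$$\max_z|g(X(\mu^z))-Rz|<R/2\quad\text{for some }R>0.\tag{4.1}$$

**Proposition 4.1 (entropy and accuracy).** *Almost surely both of the following hold.*

(a) *Every weak\* limit point $\mu$ of accurate controls satisfies $S(\mu)\ge\liminf hL$.*

(b) *Let $\mu^z$ be a covering family with $\min_zS(\mu^z)>\limsup hL$. Then every weak\* open set containing the family contains an accurate control for all large $N$.*

**Proof.** (a) Let $\mu^{(i)}$ be obtained by averaging $\mu$ over the dyadic intervals of length $2^{-i}$. For rational $\beta<\liminf hL$, consider the open set $O_{i,\beta}=\{\mu:S(\mu^{(i)})<\beta\}$. At most $\exp(-k\sum\pi_v\log\pi_v)$ words of length $k$ have letter frequencies $\pi$, and there are polynomially many possible frequencies. So $O_{i,\beta}$ contains at most $e^{\beta N+o(N)}$ discrete controls.

By (3.2) and the Borel–Cantelli lemma, almost surely none of them is accurate for large $N$. Since $\mu^{(i)}\to\mu$ in $L^1$, these countably many sets cover $\{S<\liminf hL\}$.

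(b) The affine maps form a separable space in the metric $\max_z\|\cdot\|_{L^1}$. Condition (4.1), the entropy bound, and inclusion in an open set are all stable in this metric. It therefore suffices to treat one nonrandom affine map, on the event that it satisfies (4.1). Put $\alpha=\limsup hL$ and choose $\epsilon>0$ with $\min_zS(\mu^z)>\alpha+2\epsilon$.

Let $K=\lceil\log^2N\rceil$, and let $l$ be the least integer with $2^l\ge K^2$. Fix two elements of $U$. For a word $\omega$ of length $K$ in these two letters, obtain $\mu^{z,\omega}$ from $\mu^z$ by imposing the constant control $\omega_i$ on $[(2i-2)2^{-l},2i\,2^{-l})$ for $i=1,\dots,K$. These intervals have total length at most $2/K$.

Choose $z$ and $\omega$ uniformly. Then choose the $u_k$ independently, the law of $u_k$ being the mean of $\mu^{z,\omega}$ over $[t_k,t_{k+1})$. Retain the outcome only if

$$\mathbb P(u\mid z,\omega)\le e^{-(\alpha+\epsilon)N},\qquad\operatorname{dist}(u,\mu^{z,\omega})\le N^{-2/5}.\tag{4.2}$$

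Let $\nu(u)$ be the probability that $u$ is produced and retained. This measure does not depend on $\xi$.

Conditions (4.2) hold with probability tending to $1$, uniformly in $z,\omega$. Indeed, $-\log\mathbb P(u\mid z,\omega)$ has variance $O(N)$ and, by concavity, mean at least $NS(\mu^{z,\omega})$. The second condition follows from Kolmogorov's maximal inequality.

Let $\mathcal K$ consist of the levels $l$ and $l_N$. If two words differ in position $i$, the bump $\psi(2^lt-2i+1)$, taken with each of the two letters, separates the resulting controls with

$$w=ca_l2^{-l}\ge(\log N)^{-C}.$$

Thus Lemma 3.2 applies with $y=0$, $\varpi=2^{-K}$, $\rho=N^{-1/3}$ and $\chi=1/\log N$. Its exceptional probabilities are $O(N^{-4/3}\log^CN)$, which are summable.

It remains to check (3.3) when (4.1) holds. For large $N$, each map $G_\omega(z)=g(X(\mu^{z,\omega}))$ also satisfies $|G_\omega(z)-Rz|\le R/2$. Brouwer's theorem, applied to $z-G_\omega(z)/R$, gives a zero $z_\omega$ with $|z_\omega|\le\frac12$. The maps $G_\omega$ are uniformly Lipschitz. If $|z-z_\omega|\le c\rho$ and (4.2) holds, then $|g(X_N(u))|\le\rho$. This has probability at least $c\rho^r$, which proves (3.3).

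Finally, (4.2) shows that the support of $\nu$ eventually lies in every open set containing the family. □

Let $\mu$ be feasible for $(R_\alpha)$, with trajectory $x(\cdot)$. A *multiplier* of $\mu$ is a nonzero pair $(\lambda,\theta)$ with the following properties. First,

$$\lambda_0,\dots,\lambda_m,\theta\ge0,\qquad\lambda_i\varphi_i(x(1))=0\ \ (1\le i\le m),\qquad\theta(S(\mu)-\alpha)=0.$$

Second, with $p(t)=-\Phi(t)^*\sum_i\lambda_i\nabla\varphi_i(x(1))$, the vector $\mu_t$ maximizes

$$\sum_v\pi_v\big(H(t,x(t),p(t),v)-\theta\log\pi_v\big)$$

over probability vectors $\pi$, for almost every $t$. For $\theta=0$ this is the PMP. For $\theta>0$ it is the *Gibbs law*

$$\mu_t(v)=\frac{e^{H(t,x(t),p(t),v)/\theta}}{\sum_{v'}e^{H(t,x(t),p(t),v')/\theta}}.\tag{4.3}$$

We call $\mu$ *normal* if it has no multiplier with $\lambda_0=0$.

**Theorem 4.2 (the entropy threshold).** *Assume* (H1) *and* (H2), *let $f$ be given by* (1.1), *and let $hL\to\alpha\in[0,\infty)$. Almost surely the following hold.*

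(i) *Every weak\* limit point of optimal controls of $(P_N)$ is feasible for $(R_\alpha)$ and has a multiplier.*

(ii) *If $(R_\alpha)$ has a normal solution, then $(P_N)$ is feasible for large $N$, the values $V_N$ converge to the value of $(R_\alpha)$, and all these limit points solve $(R_\alpha)$.*

(iii) *If $\alpha=0$, every sequence of optimal controls satisfies the mean AMP. If $\alpha>0$ and all extremals are ordinary controls, no subsequence of feasible controls satisfies it.*

**Proof.** (i) A limit point $\bar\mu$ is feasible by Proposition 4.1(a). Let $\bar x$ be its trajectory. Uniformly in $\mu\in\mathcal M$,

$$\varphi_i\big(X(\bar\mu+\epsilon(\mu-\bar\mu))\big)=\varphi_i(\bar x(1))+\epsilon D_i(\mu)+O(\epsilon^2),$$

where

$$D_i(\mu)=\int_0^1\sum_v(\mu_t-\bar\mu_t)(v)\,\langle\nabla\varphi_i(\bar x(1)),\Phi(t)f(t,\bar x(t),v)\rangle\,dt.$$

Let $I_0$ consist of $0$ and the active inequality indices. Let $\Omega$ be the set of all $(y,z,\varsigma)\in\mathbb R^{I_0}\times\mathbb R^r\times\mathbb R$ such that, for some $\mu$,

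$$y_i>D_i(\mu)\ \ (i\in I_0),\qquad z=(D_i(\mu))_{i>m},\qquad\varsigma>\alpha-S(\mu).$$

This set is convex.

If $0\notin\operatorname{int}\Omega$, separation gives $(\lambda,\theta)\ne0$ with the required signs, with $\lambda_i=0$ for inactive constraints, and with

$$\sum_i\lambda_iD_i(\mu)+\theta(\alpha-S(\mu))\ge0\quad\text{for all }\mu.$$

Taking $\mu=\bar\mu$ gives $\theta(S(\bar\mu)-\alpha)=0$. The inequality then says that $\bar\mu$ maximizes $\int\sum_v\mu_t(v)H\,dt+\theta S(\mu)$. So $(\lambda,\theta)$ is a multiplier.

Suppose instead that $0\in\operatorname{int}\Omega$. Choose points of $\Omega$ with negative $y_i$ and $\varsigma$ whose $z$-components are the vertices of a simplex around $0$. Barycentric interpolation gives an affine map $z\mapsto\mu^z$ on the unit ball and constants $c,R>0$ with

$$D_i(\mu^z)\le-c\ \ (i\in I_0),\qquad(D_i(\mu^z))_{i>m}=Rz,\qquad S(\mu^z)\ge\alpha+c.$$

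For small $\epsilon>0$, the controls $\bar\mu+\epsilon(\mu^z-\bar\mu)$ form a covering family with entropy at least $\alpha+\epsilon c$. For some $c'>0$ they lie in the open set

$$O=\{\mu:\ \varphi_0(X(\mu))<\varphi_0(\bar x(1))-c',\ \ \varphi_i(X(\mu))<-c'\ (1\le i\le m)\}.$$

Proposition 4.1(b) gives $\limsup V_N\le\varphi_0(\bar x(1))-c'$. This is impossible, since $\bar\mu$ is a limit of optimal controls.

(ii) Repeat this argument at a normal solution, omitting the cost coordinate. Normality forces $0\in\operatorname{int}\Omega$. We obtain feasible discrete controls whose costs are within $O(\epsilon)$ of the value of $(R_\alpha)$. The opposite inequality follows from (i).

(iii) Along a convergent sequence of controls and multipliers, the mean error $h\sum\varepsilon_k$ converges to

$$\int_0^1\Big(\max_vH(t,x(t),p(t),v)-\sum_v\mu_t(v)H(t,x(t),p(t),v)\Big)dt.$$

By compactness, a sequence of feasible controls therefore satisfies the mean AMP exactly when all its limit points are extremals.

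If $\alpha=0$, then $\theta>0$ would give both $S=0$ and (4.3), which are incompatible. So the limit points in (i) are extremals. If $\alpha>0$, all limit points of feasible controls have positive entropy and so are not ordinary controls. □

The entropy obstruction is specific to finite control sets. Let $U$ be an infinite compact metric space with a dense sequence of distinct points $v_1,v_2,\dots$, and put $U_q=\{v_1,\dots,v_q\}$. Choose continuous partitions of unity $(\pi_{q,v})_{v\in U_q}$ with $\pi_{q,v}(v)=1$. Choose independent perturbations $b^q$ of the form (1.1) for the sets $U_q$, and put

$$b(t,u)=\sum_{q\ge2}2^{-q}\sum_{v\in U_q}\pi_{q,v}(u)\,b^q(t,v).$$

**Corollary 4.3 (infinite control sets).** *Assume* (H2) *and the smoothness and growth conditions of* (H1), *with $f^0$ and its derivatives jointly continuous in $(t,x,u)$. If $hL$ is bounded, then almost surely every sequence of optimal controls for $f=f^0+b$ satisfies the mean AMP.*

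**Proof.** Conditioning on the other perturbations shows that Proposition 4.1(b) holds for every $U_q$. Suppose that a limit of optimal controls is not an extremal. The preceding separation argument, without the entropy coordinate, gives a covering family in $O$.

Push this family forward by a nearest-point map $U\to U_q$. Then mix it with the uniform distribution on $U_q$, giving the latter the weight $(\log q)^{-1/2}$. For large $q$ the result is a covering family in $O$ with entropy at least $\sqrt{\log q}>\limsup hL$. This contradicts optimality as before. □

## 5 AMP at Every Mesh Point

We return to finite $U$. Consider a control $\bar u$ that equals $v_j$ on $(\tau_j,\tau_{j+1})$, where $0=\tau_0<\tau_1<\dots<\tau_{s+1}=1$ and $v_{j-1}\ne v_j$. Let $\bar x$ be its trajectory. From now on, $I$ is the set of constraints active at $\bar x(1)$, equalities included. As before, $g=(\varphi_i)_{i\in I}$ and $d=|I|$. For $j=1,\dots,s$, put

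$$\Delta_j(t)=\Phi(t)\big[f(t,\bar x(t),v_j)-f(t,\bar x(t),v_{j-1})\big],\qquad F_j(t)=g'(\bar x(1))\Delta_j(t).$$

**Definition 5.1 (regular bang-bang solution).** *The control $\bar u$ is a regular bang-bang solution if the following hold.*

1. *It is the unique solution of the relaxed problem $(R_0)$.*
2. *The jump vectors $F_j(\tau_j)$ span $\mathbb R^d$.*
3. *For an adjoint arc $p$ given by the PMP, the function $H(t,\bar x(t),p(t),\cdot)$ has one maximizer for each $t\in[0,1]\setminus\{\tau_1,\dots,\tau_s\}$, and exactly two at each of $\tau_1,\dots,\tau_s$.*
4. *The switching functions $\sigma_j(t)=H(t,\bar x(t),p(t),v_j)-H(t,\bar x(t),p(t),v_{j-1})$ satisfy $\dot\sigma_j(\tau_j)>0$.*

By the second condition, the equations $\sigma_j(\tau_j)=0$ force $\lambda_0>0$ and determine the multiplier up to a positive factor. Normalize $\lambda_0=1$, write $\lambda=(\lambda_i)_{i\in I}$, and put $\Lambda=\varphi_0+\langle\lambda,g\rangle$. Then $\sigma_j=-\langle\nabla\Lambda(\bar x(1)),\Delta_j\rangle$. With $f^-=f(\cdot,\cdot,v_{j-1})$ and $f^+=f(\cdot,\cdot,v_j)$, both one-sided derivatives of $\sigma_j$ at $\tau_j$ equal

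$$\dot\sigma_j(\tau_j)=\big\langle p,\ f^+_t-f^-_t+f^+_xf^--f^-_xf^+\big\rangle.\tag{5.1}$$

**Theorem 5.2 (the sharp consistency condition).** *Assume* (H1) *and* (H2), *let $f$ be given by* (1.1), *and let $hL\to0$. Almost surely the following holds. If $(P)$ has a regular bang-bang solution with $s>d$, then $(P_N)$ is feasible for large $N$. Moreover, a sequence of optimal controls, indexed by any infinite set of $N$, satisfies the AMP if and only if, along this set,*

$$h\log\frac1h\sum_{i=m+1}^{m+r}\log\frac1{\delta_{iN}}\longrightarrow0.\tag{5.2}$$

A needle variation of one control generally destroys its feasibility. We therefore vary about $e^L$ controls at once, so that Lemma 3.2 can find a feasible control among the results. Each variation loses a power of $N$ in the number of controls. Condition (5.2) decides whether this loss can be recovered at cost $o(h)$.

In the lemmas below we work on the event that $\bar u$ exists with $s>d$, and we discard null sets as they arise.

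**Lemma 5.3 (general position).** *The jump vectors generate a dense subgroup of $\mathbb R^d$. On no subinterval of $(\tau_1,\tau_2)$ does $F_1$ take its values in an affine hyperplane.*

**Proof.** Consider a $C^1$ system with more equations than unknowns, depending on $\xi$. Fix all but a chosen finite set of the variables $\xi_\iota$. Look at the solutions where the derivative with respect to the unknowns and the chosen variables is surjective. They form a manifold of dimension less than that of the space of chosen variables, so their projection to that space is null. By Fubini's theorem, almost surely no such solution exists. We apply this to countably many systems.

If the subgroup is not dense, Kronecker's theorem gives $\zeta\ne0$ and integers $n_j$ such that

$$g(\bar x(1))=0,\qquad\langle\nabla\Lambda(\bar x(1)),\Delta_j(\tau_j)\rangle=0,\qquad\langle\zeta,F_j(\tau_j)\rangle=n_j\quad(j=1,\dots,s).$$

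For fixed $I$, $v_j$ and $n_j$, these are $d+2s$ equations in the $s+2d$ unknowns $(\tau,\lambda,\zeta)$. There are more equations than unknowns because $s>d$.

The derivative of the first group with respect to $\tau$ has columns $-F_j(\tau_j)$ and is surjective. The vectors $\nabla\Lambda$ and $(g')^*\zeta$ at $\bar x(1)$ are independent: the first is nonzero and annihilates all $\Delta_j(\tau_j)$, while the second does not annihilate them all.

For each $j$, choose an index $\iota_j$ of level $l$ and control value $v_j$ whose bump equals $1$ at $\tau_j$. The derivative of $\Delta_j(\tau_j)$ with respect to $a_l\xi_{\iota_j}$ is $\Phi(\tau_j)+O(2^{-l})$. The derivatives of $\bar x(1)$ and of the other $\Delta_i(\tau_i)$ are $O(2^{-l})$. As $l\to\infty$, the derivative of the system thus tends to a surjective block triangular matrix. So it is surjective for large $l$, which proves the first assertion.

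Next suppose that $\langle\zeta,F_1(t)\rangle=\beta$ on a subinterval, with $\zeta\ne0$. Write this equation at $s+d+2$ rational points, with unknowns $(\tau,\zeta,\beta)$. Narrow bumps with control value $v_0$ at these points do not affect $\bar x$ or $\Phi$. Each of them changes exactly one of the equations, with nonzero derivative, since $(g')^*\zeta\ne0$. The same argument applies. □

Theorem 4.2(ii) shows that $(P_N)$ is feasible, that $V_N\to\varphi_0(\bar x(1))$, and that optimal controls $\bar u_N$ converge to $\bar u$.

Choose disjoint closed intervals in $(0,1)$ with rational endpoints, containing $\tau_1,\dots,\tau_s$ in their respective interiors. We call them *windows*. The corresponding *class* $\mathcal C$ consists of the discrete controls that agree with $\bar u$ at mesh points outside the windows and take only the values $v_{j-1},v_j$ in the $j$th window. Only countably many classes can occur as $\xi$ varies.

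Define the *gap* of $v$ at $t$ as

$$\max_{v'}H(t,\bar x(t),p(t),v')-H(t,\bar x(t),p(t),v).$$

All entries of a control in $\mathcal C$ have small gaps when the windows are short. Every control outside $\mathcal C$ has an entry with gap at least $c(\mathcal C)>0$.

Fix a closed ball $Y$ with rational center and radius that contains $\bar x(1)$ in its interior. Take it so small that $|g|\le\epsilon_0/4$ and the inactive constraint functions are negative on $Y$. Let $B_N\subset\mathbb R^d$ be the set of values of $g$ allowed in $(P_N)$.

Denote by $\mathcal G(R,E)$ the set of $u\in U^N$ with $X_N(u)\in Y$ that have a *witness* $y\in B_N$, meaning that

$$|g(X_N(u))-y|\le Rh,\qquad\Lambda(X_N(u))-\langle\lambda,y\rangle\le E.$$

For fixed $R$ and $E\le V_N+O(h)$, every limit of such controls solves $(R_0)$. By uniqueness, their distance to $\bar u$ tends to zero uniformly over $\mathcal G(R,E)$. Since $\bar u$ is ordinary, each of them differs from $\bar u$ at only $o(N)$ mesh points. Changes of $o(1)$ in their endpoints do not leave $Y$.

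**Lemma 5.4 (companions).** *There is a nonrandom $A_0$ such that the following holds for every class $\mathcal C$ and all large $N$. For each feasible $u$, at least $e^LN^{-A_0}$ controls $u'$ satisfy $|X_N(u')-X_N(u)|\le Ch^2$ and belong to $\mathcal C$ if and only if $u$ does.*

**Proof.** Compute all endpoints with the fine variables set to zero. Group the controls by membership in $\mathcal C$ and by the cube of a grid of side $h^2$ that contains this endpoint. There are $O(N^{2n})$ groups. By (3.2), the probability that some group of size below $e^LN^{-A_0}$ contains a feasible control is $O(N^{2n+C-A_0})$. This is summable for large $A_0$. □

**Lemma 5.5 (correction at the switchings).** *Fix $R,\epsilon>0$ and $e\in\mathbb R^d$. For large $N$ and $E\le V_N+h$, there is an at most $N^{s+1}$-to-one map $u\mapsto u'$ on $\mathcal G(R,E)$ that moves endpoints by $O(h)$ and satisfies*

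$$|g(X_N(u'))+he-y|\le\epsilon h,\qquad|\Lambda(X_N(u'))-\Lambda(X_N(u))|\le\epsilon h,$$

*where $y$ is a witness of $u$. For large $N$ it sends members of any fixed class into that class.*

**Proof.** By Lemma 5.3 there is $K$ such that every vector of norm at most $R+|e|$ is within $\epsilon/2$ of a sum $\sum n_jF_j(\tau_j)$ with integers $|n_j|\le K$. Choose such integers for the vector $(y-g(X_N(u)))/h-e$.

The control $u$ differs from $\bar u$ at $o(N)$ points. So within $o(1)$ of $\tau_j$ it has a run of $K$ entries $v_{j-1}$ and a run of $K$ entries $v_j$. Change $|n_j|$ consecutive entries from $v_{j-1}$ to $v_j$ if $n_j>0$, and in the opposite direction if $n_j<0$.

By (3.1), the endpoint moves by $h\sum n_j\Delta_j(\tau_j)+o(h)$. Since $\sigma_j(\tau_j)=0$, both estimates follow. The control $u$ can be recovered from $u'$, the integers $n_j$ and the $s$ starting indices. These data have at most $((2K+1)N)^s\le N^{s+1}$ possible values. □

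It is important in the next proof that the exponent $s+1$ does not depend on $R$, $e$ or $\epsilon$.

**Lemma 5.6 (few cheap controls in a narrow class).** *For all $A,\epsilon>0$ there is $\eta>0$ such that, for every class $\mathcal C$ with windows shorter than $\eta$ and every $R$,*

$$|\mathcal C\cap\mathcal G(R,V_N-\epsilon h)|<e^LN^{-A}\quad\text{for all large }N.$$

**Proof.** We may take $A$ to be an integer. Put $A'=A+s+1$ and $\beta=1/(4\kappa(d+2))$. Fix an integer

$$M\ge\max\{d,\ (C_0+2)/\beta,\ A'+C_0+2\}.$$

*Step 1: the probabilistic estimate.* Fix $I$, $Y$, a class $\mathcal C$, a rational vector $e$ and a rational $\epsilon_1>0$. Fix also disjoint closed intervals $J_1,\dots,J_M$ with rational endpoints, lying strictly between the first two windows. There are countably many such choices, so in this step we may treat them as nonrandom. All members of $\mathcal C$ equal $v_1$ near the $J_i$.

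Let $l$ be the least integer with $2^l\ge N^\beta$. Let $\mathcal K$ consist of the fine level and the indices $(l,j,v_0)$ whose bumps do not vanish identically on $\bigcup J_i$. Let $X_N^\circ$ be the endpoint computed with the variables in $\mathcal K$ set to zero. On $\mathcal C$ we have $|X_N^\circ-X_N|\le h^2$.

Call $u\in\mathcal C$ a *candidate* if $X_N^\circ(u)\in Y$ and $g(X_N^\circ(u))+he$ is within $2\epsilon_1h$ of $B_N$. Let $\mathcal F$ consist of the $\lceil e^LN^{-A'}\rceil$ candidates with the smallest values of $\varphi_0(X_N^\circ(u))$, with ties broken lexicographically. If there are too few candidates, put $\mathcal F=\emptyset$. For $u\in\mathcal F$, let $y(u)$ be the point nearest to $g(X_N^\circ(u))+he$ among those with $y(u)+B'\subset B_N$. Then

$$|g(X_N(u))+he-y(u)|\le2\epsilon_1h+O(h^2).\tag{5.3}$$

For $\mathbf k=(k_1,\dots,k_M)$ with $t_{k_i}\in J_i$, obtain $u^{\mathbf k}$ from $u$ by changing these $M$ entries to $v_0$. Let $\nu$ be uniform on all the $u^{\mathbf k}$ with $u\in\mathcal F$, and zero if $\mathcal F$ is empty. Put $y(u^{\mathbf k})=y(u)$. These objects do not depend on the variables in $\mathcal K$.

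The atoms of $\nu$ are at most $CN^{A'-M}e^{-L}$. Two of these controls are $ha_l$-separated unless $|t_{k_i}-t_{k_i'}|<2^{1-l}$ for every $i$. The pairs satisfying all these inequalities have measure $O(N^{-\beta M})$. Apply Lemma 3.2 with

$$w=ha_l,\qquad\varpi=CN^{-C_0-2},\qquad\rho=h^{3/2},\qquad\chi=h^{-d}/\log N.$$

The exceptional probabilities are $O(N^{-3/2}\log^2N)$. Hence, almost surely, for all choices of the data and all large $N$, the inequality

$$\nu\{u':\ |g(X_N(u'))-y(u')|_\infty\le h^{3/2}\}\ge h^{d/2}/\log N\tag{5.4}$$

implies that $g(X_N(u^{\mathbf k}))\in y(u)+B'$ for some $u\in\mathcal F$ and some $\mathbf k$.

*Step 2: choice of the data.* Now fix the realization $f$ and put $F=-F_1$. Choose an interval $(\tau_1,\tau_1+\eta_1)$ ending before $\tau_2$ on which $M\sigma_1\le\epsilon/4$. By Lemma 5.3 it contains distinct points $t_1^*,\dots,t_M^*$ for which the matrix $\Gamma=[\dot F(t_1^*),\dots,\dot F(t_d^*)]$ is invertible. Choose the $J_i$ inside this interval, with $t_i^*$ interior to $J_i$.

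Take a small rational $\epsilon_1<\epsilon/(4+12|\lambda|)$ and a rational $e$ close to $\sum F(t_i^*)$. By Taylor's formula we can arrange that

$$\Big|\sum_{i\le d}F\big(t_i^*+(\Gamma^{-1}z)_i\big)+\sum_{i>d}F(t_i')-e-z\Big|\le\epsilon_1\tag{5.5}$$

whenever $|z|\le10\epsilon_1$ and the $t_i'$ lie in suitable fixed neighborhoods of the $t_i^*$. We can also arrange that all these arguments lie in the interiors of the respective $J_i$. Choose $\eta$ so that windows shorter than $\eta$ miss the $J_i$.

*Step 3: a better feasible control.* Suppose that the conclusion fails for infinitely many $N$. For these $N$, Lemma 5.5 with accuracy $\epsilon_1$ produces at least $e^LN^{-A'}$ candidates satisfying

$$\varphi_0(X_N(u))\le V_N-\epsilon h+h\langle\lambda,e\rangle+(1+|\lambda|)\epsilon_1h.\tag{5.6}$$

So $\mathcal F$ is nonempty, and its members satisfy (5.6) up to $O(h^2)$. In particular they converge to $\bar u$, uniformly over $\mathcal F$.

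By (3.1), for $u\in\mathcal F$,

$$\frac{g(X_N(u^{\mathbf k}))-y(u)}h=\frac{g(X_N(u))-y(u)}h+\sum_{i=1}^MF^u(t_{k_i})+O(h).\tag{5.7}$$

Here $F^u$ is the piecewise linear interpolant of the values

$$g'(X_N(u))\Phi_{k+1}[f(t_k,x_k,v_0)-f(t_k,x_k,v_1)].$$

The functions $F^u$ are uniformly Lipschitz and converge uniformly to $F$.

Drop the remainder on the right of (5.7), and substitute the real arguments used in (5.5). By (5.3) and (5.5), the resulting function differs from $z$ by at most $3\epsilon_1+o(1)$. For each choice of the $t_i'$, Brouwer's theorem gives a zero with $|z|\le5\epsilon_1$. If the first $d$ mesh times are within $c\sqrt h$ of the times corresponding to this zero, then (5.7) has norm at most $\sqrt h$. Such tuples form a proportion at least $ch^{d/2}$ of all tuples. This proves (5.4).

Step 1 now gives a feasible control $u^{\mathbf k}$. In passing from $u$ to $u^{\mathbf k}$, the value of $\Lambda$ increases by

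$$h\sum_i\sigma_1(t_{k_i})+o(h)\le\epsilon h/4+o(h).$$

By (5.3), the value of $g$ changes by $he$, up to an error of norm at most $2\epsilon_1h+O(h^2)$. Together with (5.6), this gives

$$\varphi_0(X_N(u^{\mathbf k}))\le V_N-\tfrac34\epsilon h+(1+3|\lambda|)\epsilon_1h+o(h)<V_N,$$

a contradiction. □

The last two lemmas are combinatorial. The first enlarges a family at small cost. The second lowers the cost while keeping much of the family.

**Lemma 5.7 (amplification).** *Assume* (5.2), *and fix $A,R>0$ and $\epsilon\in(0,1)$. For large $N$ and every $E\le V_N$,*

$$|\mathcal G(R,E)|\ge e^LN^{-A}\quad\Longrightarrow\quad|\mathcal G(1,E+\epsilon h)|\ge e^L.$$

**Proof.** Put $Q=e^LN^{s+1}$ and $W=\lceil9\log_2(2Q)\rceil$, so that $W=O(L+\log N)=o(N)$. Join two controls by an edge if one is obtained from the other by exchanging unequal entries at positions $k$ and $k+W$. By (3.1), an exchange moves the endpoint by $O(Wh^2)$.

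If $u$ is constant on a residue class modulo $W$, it differs from $\bar u$ at $cN/W$ or more points of that residue class. Therefore each member of $\mathcal G(R,E)$ is nonconstant on at least $W/2$ residue classes. Exchanges preserve this property, and any control with this property has at least $W/2$ neighbors.

The pairs $\{k,k+W\}$ with $\lfloor k/W\rfloor$ of a given parity are disjoint. Their edges therefore form a disjoint union of hypercubes. By the edge isoperimetric inequality [6], any $K$ vertices of a hypercube span at most $\frac12K\log_2K$ edges. Thus any $K$ vertices of our graph span at most $K\log_2K$ edges.

Start from $\mathcal F=\mathcal G(R,E)$, and let $\mathcal F'$ be $\mathcal F$ together with all its neighbors. Then

$$|\mathcal F|W/4\le|\mathcal F'|\log_2|\mathcal F'|.$$

If $|\mathcal F|\le Q$, the choice of $W$ forces $|\mathcal F'|\ge2|\mathcal F|$. After $O(\log N)$ repetitions we have at least $Q$ controls. Their endpoints have moved by $O(Wh^2\log N)$, which is $o(h)$ by (5.2). They thus lie in $\mathcal G(R+1,E+\epsilon h/2)$. It remains to apply Lemma 5.5 with $e=0$ and accuracy $\epsilon/2$. □

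In the $j$th window, write $0$ for $v_{j-1}$ and $1$ for $v_j$.

**Lemma 5.8 (a frequent inversion).** *Let all members of $\mathcal F\subset\mathcal C$ have the same number of zeros in each window. If $\beta>0$ and $\log|\mathcal F|>10s/\beta$, then there are $k<k'$ in one window such that a proportion at least $e^{-\beta(k'-k)}$ of $\mathcal F$ has $u_k=1$ and $u_{k'}=0$.*

**Proof.** Suppose not, and let $u$ be uniformly distributed on $\mathcal F$. In a window with $K$ zeros, number the positions from $1$. For $i\ge1$, put $\rho_i=\mathbb P(u_{K+i}=0)$.

A zero at position $K+i$ is preceded by at least $i$ ones. At least $i/2$ of them lie at distance at least $i/2$ from it. Taking expectations gives

$$\frac i2\rho_i\le\sum_{j\ge i/2}e^{-\beta j},\qquad\text{and hence}\qquad\sum_ii\rho_i\le4\sum_{j\ge1}je^{-\beta j}\le\frac4{\beta^2}.$$

A binary variable with mean $\rho$ has entropy at most $x\rho+\log(1+e^{-x})$ for every $x$. Taking $x=\beta i$, we find that the entropies of the positions after $K$ sum to at most

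$$\sum_i(\beta i\rho_i+e^{-\beta i})\le5/\beta.$$

By symmetry, the same bound holds for the first $K$ positions. Subadditivity of entropy gives $\log|\mathcal F|\le10s/\beta$, a contradiction. □

**Proof of Theorem 5.2.** *Sufficiency.* Assume (5.2). A control outside a class $\mathcal C$ can be *repaired* by replacing an entry with gap at least $c(\mathcal C)$ by a maximizer of $H$. This operation is at most $qN$-to-one. By (3.1), for $E\le V_N+h$ it maps

$$\mathcal G(1,E)\setminus\mathcal C\quad\text{into}\quad\mathcal G(R',E-ch),\tag{5.8}$$

where $R'$ and $c\in(0,1)$ do not depend on $N$.

We claim that for all $A,R>0$ and $\epsilon\in(0,1)$,

$$|\mathcal G(R,V_N-\epsilon h)|<e^LN^{-A}\quad\text{for large }N.\tag{5.9}$$

Suppose that this fails along a subsequence. Let $E_N$ be the least $E$ with $|\mathcal G(1,E)|\ge e^L$. By Lemma 5.7 such values exist and $E_N\le V_N-\epsilon h/2$. The minimum is attained because $U^N$ is finite and the possible witnesses form compact sets.

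Lemma 5.6 provides a class $\mathcal C$ containing fewer than $e^L/N$ members of $\mathcal G(1,E_N)$. Repairing the others gives

$$|\mathcal G(R',E_N-ch)|\ge e^LN^{-2}.$$

Lemma 5.7 then gives $|\mathcal G(1,E_N-ch/2)|\ge e^L$, contrary to the choice of $E_N$. This proves (5.9).

Suppose that $\bar u_N\notin\mathcal C$ for some class and infinitely many $N$. The companions of $\bar u_N$ from Lemma 5.4 lie in $\mathcal G(1,V_N+O(h^2))\setminus\mathcal C$. Repairing them by (5.8) contradicts (5.9). Hence $\bar u_N$ eventually belongs to every class, and its largest gap tends to zero.

Use the constant multipliers $(1,\lambda)$, extended by zero on inactive constraints and normalized. The discrete states and adjoints converge uniformly, so $\max_k\varepsilon_k\to0$.

It remains to check complementary slackness. Let $\lambda_i>0$ for an inequality constraint, and suppose that its slack at $\bar u_N$ is at least $h$ for infinitely many $N$. Increase the $i$th coordinate of $g(X_N(\bar u_N))$ by $h$. The resulting point of $B_N$ is a witness that places all companions of $\bar u_N$ in $\mathcal G(2,V_N-\lambda_ih/2)$. This contradicts (5.9). So the slack is $O(h)$, and the AMP holds.

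*Necessity.* Suppose that the AMP holds and that $hL\log N\ge c_0>0$ along a subsequence. Every limit of the discrete multipliers is a multiplier of $\bar u$, so they converge to the normalized vector $(1,\lambda)$. The largest gap of $\bar u_N$ therefore tends to zero, and $\bar u_N$ eventually belongs to every class.

Put $c_1=\frac12\min_j\dot\sigma_j(\tau_j)$. Consider replacing adjacent entries $(1,0)$ in a window by $(0,1)$. After these two steps the state changes by

$$h^2\big(f^+_t-f^-_t+f^+_xf^--f^-_xf^+\big)+O(h^3).$$

By (5.1), for all controls in a sufficiently narrow class this lowers $\Lambda$ by at least $c_1h^2$. It moves the endpoint by $O(h^2)$.

Exchanging a $1$ at $k$ with a $0$ at $k'>k$ is a composition of exactly $k'-k$ such replacements. To see this, move the last $1$ before $k'$ to $k'$, move the preceding $1$ to the place just vacated, and continue until the $1$ at $k$ has moved.

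Put $A=A_0+s+1+60s/c_0$. Choose $\mathcal C$ narrow enough for the preceding estimate, and for Lemma 5.6 with this $A$ and $\epsilon=c_1/2$. Among the companions of $\bar u_N$, select at least $e^LN^{-A_0-s-1}$ that have the same number of zeros in each window.

Apply Lemma 5.8 to this family with $\beta=30s/L$. Keep the controls that have the resulting inversion, and exchange the two entries in each of them. Repeat until the lengths $k'-k$ first sum to at least $N$. Their sum is then at most $2N$. At every stage the family has at least

$$e^LN^{-A_0-s-1}e^{-2\beta N}\ge e^LN^{-A}\ge e^{L/2}$$

members, because $L\ge c_0N/\log N$. Since $10s/\beta=L/3$, Lemma 5.8 remains applicable throughout.

In the final family, $\Lambda$ has decreased by at least $c_1h$, and the endpoints have moved by $O(h)$. So for some fixed $R$,

$$|\mathcal C\cap\mathcal G(R,V_N-c_1h/2)|\ge e^LN^{-A}.$$

This contradicts Lemma 5.6 and completes the proof. □

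**Remark 5.9 (scope).** If $s=d$, the jump vectors generate a lattice, and the proof of Lemma 5.5 does not apply. We do not determine when the AMP holds at every mesh point in that case, or for solutions with singular arcs. Theorem 4.2 covers both situations.
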